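# The Price of Scarce Unlabeled Data in Linear Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the minimax linear estimator depends on the target covariance, which must be learned from unlabeled data. Lei, Hu and Lee (2021) showed that $n\gg d$ unlabeled samples give a worst-case risk within a factor $1+O(\sqrt{d/n})$ of the minimax linear risk. We determine the best possible factor. For Gaussian targets, every source design and every $n$, it equals $L+O((1+L)^{8/9})$, where $L$ solves
$$\sum_i \frac{(1-\sqrt{L/s_i})_+^2}{s_i+n}=L$$
and the $s_i$ are the signal-to-noise ratios of the source. The lower bound covers all estimators, and a linear estimator attains it. We also show that the rate $\sqrt{d/n}$ cannot be improved for $n\ge d$. Finally, the known $d^{1/4}$ separation from ridge regression improves to $(1+o(1))\sqrt d/4$ and no further.

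## 1 Introduction

An estimator trained on a source domain should regularize differently for different target domains. Lei, Hu and Lee (2021) made this precise for linear regression with a bounded parameter. Given the target covariance, their convex program returns the minimax linear estimator, which can beat ridge regression by a factor of order $d^{1/4}$. If the covariance is replaced by its estimate from $n\gg d$ unlabeled samples, the worst-case risk grows by at most a factor $1+O(\sqrt{d/n})$.

This leaves open how much unlabeled data the task really needs. The goal is to choose a regularizer, which might be much easier than estimating a covariance matrix. We therefore ask for the smallest factor that any estimator can guarantee from $n$ unlabeled samples, and call it the *price*.

Our main result is a formula for the price. It holds for every source design, has no explicit dependence on the dimension, and is exact to first order whenever the price is large. For the least favorable source in large dimension $d$, we obtain:

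| Unlabeled samples | Price | Attained by |
|---|---|---|
| $n=o(\sqrt d)$ | $(1+o(1))\sqrt d/4$ | ridge regression |
| $\sqrt d\ll n\ll d$ | $(1+o(1))\,d/n$ | the estimator of Section 4 |
| $n\gg d$ | $1+\Theta(\sqrt{d/n})$ | the estimator of Lei et al. |

Thus $o(\sqrt d)$ unlabeled samples do not even improve the leading constant, and a bounded price requires $\Omega(d)$ samples.

The lower bound comes from parameters aligned with the sampling error of the unlabeled data. The guarantee of Lei et al. covers such parameters, since it holds for the whole parameter set at once. We also determine the price, up to a universal constant and for every source, when the parameter is fixed before the unlabeled data are drawn. That price can be quadratically smaller.

### 1.1 Related work

**Minimax estimation with a known target** goes back to Pinsker (1980) and Donoho et al. (1990) in the diagonal case. Juditsky and Nemirovski (2018) allow non-commuting matrices at a logarithmic cost. Pathak et al. (2024) and Liu et al. (2025) show that linear rules are optimal up to constants without commutativity. These works take the target covariance as given. The closest results to ours are Theorem 3.8 and Remark 3.1 of Lei et al. (2021), described above. Our lower bound follows Pinsker's idea of a Gaussian least favorable prior, but places the prior on the target distribution.

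**Adaptation to an unknown target** is studied by Ma et al. (2023) under likelihood-ratio conditions, and by Wang (2023), who tunes kernel ridge regression with pseudo-labels. Tang et al. (2024) give further examples in which ridge regression is slow under shift. Our benchmark is the minimax linear risk of each individual source-target pair.

**Random subspaces** supply our main tools. We use the range finder of Halko et al. (2011). Multiplying two independent estimates to remove a noise bias is a standard device, related to diagonal deletion (Cai et al., 2021). The term $d/n$ is analogous to the worst-case error of recovery from Gaussian measurements (Hinrichs et al., 2021). The example for $n\ge d$ uses a spike below the threshold of Baik et al. (2005).

## 2 Preliminary

**Notation and setup.** We observe $y_S=X_S\beta^*+z_S$, where $X_S$ is fixed with full column rank, $z_S\sim\mathcal N(0,\sigma^2I)$ and $\|\beta^*\|\le r$. Both $r$ and $\sigma$ are known. Choose coordinates so that
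$$S:=(r^2/\sigma^2)X_S^\top X_S=\operatorname{diag}(s_1,\dots,s_d).$$
By sufficiency and rescaling, the source data reduce to
$$y=\beta+S^{-1/2}z,\qquad z\sim\mathcal N(0,I_d),\qquad \|\beta\|\le1.$$
Independently, we observe $X\in\mathbb R^{n\times d}$ with i.i.d. rows from $\mathcal N(0,T)$. The target covariance $T\succ0$ is unknown, and $n=0$ is allowed.

Write $H=T^{1/2}$ and $T_u=I+uu^\top$. For a matrix $B$, $\|B\|$ is the operator norm, $\sigma_i(B)$ is the $i$th largest singular value, and $\|B\|_S:=\|BS^{-1/2}\|_F$. The constants $c,C$ and those hidden in $\lesssim,\asymp,O(\cdot)$ are universal.

**Minimax linear risk.** An estimator is a measurable map $\hat\beta(y,X)\in\mathbb R^d$. Its risk given the unlabeled data is
$$\mathcal R(T,\beta,X)=\mathbb E_z\|T^{1/2}(\hat\beta(y,X)-\beta)\|^2.$$
The benchmark is the worst-case risk of the best linear rule $\Gamma y$ for known $T$:
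$$R_L(T)=\min_\Gamma\ \|H(I-\Gamma)\|^2+\|H\Gamma\|_S^2. \tag{1}$$
This is the convex program of Lei et al. It also makes sense for singular $T$.

**Claim 2.1.** *For any matrix $G$ with $d$ columns,*
$$R_L(G^\top G)=\min_{A+B=G}\|A\|^2+\|B\|_S^2.$$
*In particular, $R_L(T_u)\le1+u^\top S^{-1}u$, and $R_L(FTF)\le R_L(T)$ for diagonal $0\preceq F\preceq I$.*

*Proof.* Each $\Gamma$ gives the splitting $A=G(I-\Gamma)$, $B=G\Gamma$. Conversely, given a splitting, take $\Gamma=G^\dagger B$. Then $G\Gamma$ and $G(I-\Gamma)$ are the projections of $B$ and $A$ onto the range of $G$, so neither norm increases. For the two consequences, stack $I$ on $u^\top$, and multiply a splitting on the right by $F$. ∎

**The price.** Let $\kappa(S,n)$ be the infimum of all $\kappa$ for which some estimator satisfies
$$\mathbb P_X\Big(\sup_{\|\beta\|\le1}\mathcal R(T,\beta,X)\le\kappa R_L(T)\Big)\ge0.9\quad\text{for every }T\succ0. \tag{2}$$
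This is the form of guarantee in Theorem 3.8 of Lei et al. They allow subgaussian targets, and our lower bounds apply to that larger class too. Define $\kappa_{\rm fix}(S,n)\le\kappa(S,n)$ by requiring probability $0.9$ only for each pair $(T,\beta)$ separately.

**Meta-algorithm.** Our estimators have three steps.

- Step 1: Choose diagonal weights $F_1,F_2\succeq0$ with $F_1+F_2\preceq I$.
- Step 2: From $X$, compute a low-rank matrix $K$ and a surrogate covariance $\tilde T$.
- Step 3: Let $\tilde\Gamma$ solve (1) for $F_1\tilde TF_1$, and output
$$\hat\beta=F_2y+KF_1\tilde\Gamma y. \tag{3}$$

**Outline.** Section 3 determines $\kappa$, Section 4 constructs the estimator, and Section 5 determines $\kappa_{\rm fix}$. Complete proofs are in the appendix.

## 3 The price of a uniform guarantee

### 3.1 A formula for every source design

Define
$$\Psi(L)=\sum_{i=1}^d\frac{(1-\sqrt{L/s_i})_+^2}{s_i+n}.$$
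This function is continuous and nonincreasing, so $\Psi(L)=L$ has a unique positive root $L^\star=L^\star(S,n)$.

**Theorem 3.1 (Price of unlabeled data).** *For all $d$, $S$ and $n\ge0$,*
$$L^\star-C\sqrt{L^\star}\ \le\ \kappa(S,n)\ \le\ L^\star+C(1+L^\star)^{8/9}.$$
*The upper bound is attained by an estimator of the form (3), which is linear in $y$.*

*Proof sketch.* Split $H=A+B$ optimally, and put $a=\|A\|$ and $b=\|B\|_S$. Suppose the estimator keeps a fraction $c_i$ of coordinate $i$. The discarded part costs about $b^2\max_i s_i(1-c_i)^2$.

The kept part can be estimated directly, with variance $a^2c_i^2/s_i$. It can also be passed through a learned subspace, with squared bias $a^2c_i^2/n$. The best mixture costs $a^2c_i^2/(s_i+n)$. Since $a$ and $b$ are unknown, we equalize their coefficients, which gives $\Psi(L)=L$.

For the lower bound, we draw $T=T_u$ with Gaussian $u$ and reflect $u$ about its posterior mean. The two resulting targets explain $X$ equally well. We then align $\beta$ with their difference. ∎

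Isotropic sources are least favorable, which gives a closed form for the worst case.

**Corollary 3.2.** *If $d\to\infty$ and $n=o(d)$, then*
$$\sup_S\kappa(S,n)=(1+o(1))\max_{s>0}\Big(\frac1{\sqrt s}+\sqrt{\frac{n+s}{d}}\Big)^{-2}.$$
*The right side is $(1+o(1))\sqrt d/4$ if $n=o(\sqrt d)$, and $(1+o(1))d/n$ if $n/\sqrt d\to\infty$.*

### 3.2 Comparison with ridge regression

In our coordinates, ridge regression is $(S+\lambda I)^{-1}Sy$.

**Proposition 3.3 (Largest possible gain over ridge).** *For all $S$ and $T$, ridge regression with $\lambda=\sqrt d$ has worst-case risk at most $(1+d^{1/4}/2)^2R_L(T)$. For $S=\sqrt d\,I$ and $T=I+\sqrt d\,e_1e_1^\top$, every $\lambda$ gives worst-case risk at least $(\sqrt d/4)R_L(T)$.*

So the optimal separation is $(1+o(1))\sqrt d/4$. By Corollary 3.2, every estimator with $o(\sqrt d)$ unlabeled samples suffers the same gap.

### 3.3 More unlabeled samples than dimensions

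For $n\ge d$, Theorem 3.1 says only that the price is bounded. The next result identifies its excess over one.

**Theorem 3.4.** *There is a universal $d_0$ such that for $n\ge d\ge d_0$,*
$$1+c\sqrt{d/n}\le\sup_S\kappa_{\rm fix}(S,n)\le\sup_S\kappa(S,n)\le1+C\sqrt{d/n}.$$

For $n\gg d$ the upper bound is due to Lei et al. The lower bound shows that a factor $1+\epsilon$ needs $\Omega(d/\epsilon^2)$ unlabeled samples, even for nonlinear estimators.

## 4 An estimator that attains the price

We now describe Step 2. The matrix $K$ projects each coordinate onto a learned subspace, and noisier coordinates get smaller subspaces.

For a batch of samples $X'$ and a subspace $V$, the *least-squares projection* onto $V$ is the linear map $x\mapsto\arg\min_{v\in V}\|X'(v-x)\|$.

Fix a large universal constant $C_1$. The inputs are a number $M\ge1$, sample sizes $m\ge n_1\ge16C_1$, and a nonempty set of coordinates $J$ with
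$$|J|\le n_1M^2,\qquad \max_{i\in J}s_i\le n_1M. \tag{4}$$
Let $P$ be the coordinate projection onto $J$. Let $k_0$ be the largest power of $16$ not exceeding $n_1/C_1$.

**Algorithm:**

1. *Group.* Sort $J$ by decreasing $s_i$. Cut it into consecutive nonempty groups $1,\dots,\bar g$ of size at most $\ell=\lceil n_1M\rceil$, with $\bar g\le\lceil M\rceil$. Let $Q_g$ project onto group $g$, and put $P_g=\sum_{h\ge g}Q_h$. Let $k(g)$ be the largest element of $\{0,1,16,\dots,k_0\}$ such that $Mk(g)$ is at most the largest $s_i$ in group $g$. Set $k(0)=k_0$ and $k(\bar g+1)=0$.

2. *Initialize.* Use $k_0$ samples to form $V_0=\operatorname{span}(Px_1,\dots,Px_{k_0})$.

3. *Compress.* For $g=1,\dots,\bar g$, put $V_g=V_{g-1}$ if $k(g)=k(g-1)$. Otherwise write $k(g-1)=16^{-j}k_0$ and take two fresh batches $X_1,X_2$ of size $m_j=\lfloor2^{-j}n_1/5\rfloor$. Choose a basis $U$ of $V_{g-1}$ with $U^\top X_1^\top X_1U=m_jI$, and set
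$$\hat G_l=(X_lU)^\dagger X_lP_g\quad(l=1,2),\qquad \hat\Xi=\tfrac12(\hat G_1\hat G_2^\top+\hat G_2\hat G_1^\top).$$
Let $V_g$ be the image under $U$ of the span of the top $k(g)$ eigenvectors of $\hat\Xi$. Keep all eigenvectors if there are fewer than $k(g)$.

4. *Regress.* Take a fresh batch $X_3$ of size $m$, with least-squares projections $\hat P_g$ onto $V_g$. Output
$$K=\sum_g\hat P_gQ_g,\qquad \tilde T=\tfrac2mK^\top X_3^\top X_3K.$$

Each $j$ occurs at most once, so the algorithm uses at most $n_1+m$ samples. Let $\Pi_g$ be the orthogonal projection onto $HV_g$. The population counterpart of $HK$ is $\bar H=\sum_g\Pi_gHQ_g$.

**Proposition 4.1.** *Fix $T$, a diagonal matrix $0\preceq F\preceq P$, and a matrix $Y$ with $d$ rows. Write $R=R_L(T)$. With probability at least $0.9$, all of the following hold:*

- (i) $\|HP-\bar H\|^2\lesssim MR$.
- (ii) $K^\top TK\preceq\tilde T$ and $R_L(\tilde T)\lesssim MR$.
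- (iii) $\|(HK-\bar H)F\|\le\|HF\|_F/(\sqrt m-\sqrt{n_1}/2)+C\sqrt{MR}$.
- (iv) $\|(HK-\bar H)Y\|\lesssim\sqrt{MR}\,\|Y\|_F$.

For Theorem 3.1 we take $M\ll L^\star$, so only the first term in (iii) affects the leading constant. This requires bounds free of factors such as $\log n$, because $L^\star$ may grow arbitrarily slowly with $n$.

## 5 The price for a fixed parameter

Define
$$\Phi(L)=\sum_{i:\,s_i>L}\frac1{s_i+nL},\qquad L^\circ=\min\{L\ge1:\Phi(L)\le L\}.$$
The minimum exists because $\Phi$ is right-continuous and nonincreasing.

**Theorem 5.1.** *For all $d$, $S$ and $n\ge0$, we have $1+\kappa_{\rm fix}(S,n)\asymp L^\circ$. The upper bound is attained by an estimator of the form (3).*

The essential change from $\Psi$ is that $n$ becomes $nL$. Since $\Phi(L)\le d/((n+1)L)$, we have $L^\circ\le\max\{1,\sqrt{d/(n+1)}\}$, with equality at $S=\sqrt{d/(n+1)}\,I$. For $\sqrt d\le n\le d$, the worst-case uniform price is therefore of the order of the square of the worst-case fixed-parameter price.

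## 6 Conclusion

One scalar equation in the source spectrum gives the cost of learning the target from unlabeled data. Together with Theorem 3.4 and Proposition 3.3, it settles how far the unlabeled-sample guarantee and the ridge separation of Lei et al. can be improved. Our upper bounds assume Gaussian targets and constant confidence. The leading constants for non-Gaussian targets and for $\kappa_{\rm fix}$ remain open.

## A Omitted proofs of the lower bounds

Let $\hat v=\hat\beta/\|\hat\beta\|$, taking a fixed unit vector when $\hat\beta=0$.

**Lemma A.1.** *For any $X$, any $\xi\in\mathbb R^d$ and any $\|\beta\|\le1$,*
$$\sqrt{\mathcal R(T_\xi,\beta,X)}\ge\frac{\langle\xi,\beta\rangle}{\sqrt{1+\mathbb E_z\langle\hat v,\xi\rangle^2}}-1.$$

*Proof.* Put $q=\langle\hat v,\xi\rangle$. By Cauchy–Schwarz and $\|\hat\beta\|\le\|\hat\beta-\beta\|+1$,
$$\langle\xi,\beta\rangle=\langle\xi,\beta-\hat\beta\rangle+q\|\hat\beta\|\le\sqrt{1+q^2}\,\big(\|T_\xi^{1/2}(\hat\beta-\beta)\|+1\big).$$
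Take expectations, and apply the Cauchy–Schwarz and Minkowski inequalities. ∎

We also use Chebyshev's inequality in the following form. If the $\gamma_i$ are independent standard Gaussians, $0\le w_i\le w$ and $\sum w_i\le w'$, then
$$\mathbb P\Big(\Big|\sum w_i(\gamma_i^2-1)\Big|>15\sqrt{ww'}\Big)\le0.01. \tag{5}$$

### A.1 Lower bound in Theorem 3.1

Write $L=L^\star$. We may assume that $L$ exceeds a large constant. Fix an estimator satisfying (2). All sums and random spikes below are restricted to the coordinates with $s_i>L$.

**The prior.** Put
$$c_i=1-\sqrt{L/s_i},\qquad \Lambda_i=\frac{\sqrt{s_i/L}-1}{s_i+n}\le\frac1L,\qquad \tau=\sum_i\frac{\Lambda_i}{s_i}.$$
Direct calculation gives $(\Lambda_i^{-1}+n+s_i)^{-1}=c_i/(s_i+n)$ and $L\Lambda_i/s_i=c_i(1-c_i)/(s_i+n)$. Hence
$$\sum_i(\Lambda_i^{-1}+n+s_i)^{-1}=\Psi(L)+L\tau=L(1+\tau). \tag{6}$$
Draw independent $u_i\sim\mathcal N(0,\Lambda_i)$. Generate $x_l=f_lu+\zeta_l$, where $f\in\mathbb R^n$ and $\zeta_l\in\mathbb R^d$ are independent standard Gaussians. Given $u$, the target covariance is $T_u$.

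**Reflection.** Given $(f,X)$, we have $u=\mu+\xi$, where $\mu$ is the posterior mean and the $\xi_i\sim\mathcal N(0,\Lambda_i')$ are independent, with $\Lambda_i'=(\Lambda_i^{-1}+\|f\|^2)^{-1}$. Put $u'=\mu-\xi$. Then $(u',X)$ and $(u,X)$ have the same law, and
$$\tfrac12(T_u+T_{u'})\succeq T_\xi.$$
By Claim 2.1 and (5), $R_L(T_u)\le(1+\tau)(1+15/L)$ with probability $0.99$, and likewise for $u'$. Applying (2) to both targets, we get with probability at least $0.78$ that
$$\sup_{\|\beta\|\le1}\mathcal R(T_\xi,\beta,X)\le\kappa(1+\tau)(1+15/L). \tag{7}$$

**The parameter.** With probability $0.99$, $\|f\|^2\le n+15\sqrt n$. Condition on such a pair $(f,X)$, and define
$$p_i=(1/\Lambda_i'+s_i)^{-1}\le1/L,\qquad w_i=p_i^2/\Lambda_i',\qquad \bar p=\sum p_i,\qquad \bar w=\sum w_i.$$
Note that $w_i+p_i^2s_i=p_i$. Since $\sqrt n/(n+s_i)\le1/(2\sqrt L)$, equation (6) gives
$$\bar p\ge L(1+\tau)(1-8/\sqrt L). \tag{8}$$
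Let $\mathcal I=\{i:w_i\le\bar w/L\}$. At most $L$ indices are excluded, so $\sum_{\mathcal I}p_i\ge\bar p-1$. Set
$$\beta_i=\alpha\,\frac{p_i}{\Lambda_i'}\,\xi_i\quad(i\in\mathcal I),\qquad \alpha^{-2}=\bar w(1+15/\sqrt L),$$
with $\beta_i=0$ elsewhere. Two applications of (5) give, with probability $0.98$,
$$\|\beta\|\le1,\qquad \langle\xi,\beta\rangle\ge\alpha\big(\bar p-1-15\sqrt{\bar p/L}\big)\ge\alpha\bar p(1-C/L). \tag{9}$$

**The overlap.** Let $y=\beta+S^{-1/2}z$ and $h=\mathbb E[\xi\mid f,X,y]$. Given $(f,X)$, the coordinates of $h$ are independent centered Gaussians, with variances at most $\alpha^2p_i^2s_i\le\alpha^2/L$. Therefore
$$\mathbb E\|h\|\le\bar q:=\alpha\sqrt{\bar p-\bar w},\qquad \operatorname{Var}\|h\|\le\alpha^2/L,$$
where the second bound is the Gaussian Poincaré inequality. Given also $y$, the vector $\hat v$ is fixed, and $\xi-h$ is centered with covariance at most $I/L$. So $q=\langle\hat v,\xi\rangle$ satisfies
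$$\mathbb E(|q|-\bar q)_+^2\le2(\alpha^2+1)/L.$$
By Markov's and Minkowski's inequalities, with probability $0.99$ over $\xi$,
$$\sqrt{1+\mathbb E_zq^2}\le\sqrt{1+\bar q^2}+15\sqrt{(\alpha^2+1)/L}\le\alpha\sqrt{\bar p}\,(1+C/\sqrt L). \tag{10}$$
The last step uses $1=\alpha^2\bar w(1+15/\sqrt L)$, $\bar w\le\bar p$ and $\bar p\ge1$.

**Conclusion.** The bounds (7)–(10) hold together with positive probability. Lemma A.1 then gives
$$\kappa(1+\tau)(1+15/L)\ge\bar p(1-C/\sqrt L).$$
With (8), this yields $\kappa\ge L-C\sqrt L$. ∎

### A.2 Lower bound in Theorem 5.1

We may assume that $L:=L^\circ/2$ exceeds a large constant. Then $\Phi:=\Phi(L)>L$. On the coordinates with $s_i>L$, draw independent $\beta_i\sim\mathcal N(0,\Lambda_i)$ with
$$\Lambda_i=\frac1{2\Phi(s_i+nL)},$$
and set the other coordinates to zero. Put $u=\sqrt L\,\beta$ and generate $X$ as in A.1. Since $\sum\Lambda_i=1/2$ and $\Lambda_i\le L^{-2}$, (5) gives $1/4\le\|\beta\|^2\le1$ with probability $0.99$. On that event $R_L(T_u)\le2$.

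Given $f$, the data $(X,y)$ measure $\beta_i$ with precision $s_i+L\|f\|^2$. The posterior mean of $\beta_i$ therefore has second moment at most $\Lambda_i^2(s_i+nL)$, and the posterior covariance is at most $\operatorname{diag}(\Lambda_i)$. Thus
$$\mathbb E\langle\hat v,u\rangle^2\le L\Big(\sum_i\Lambda_i^2(s_i+nL)+\max_i\Lambda_i\Big)\le L/\Phi\le1.$$
With probability $2/3$, we have $\mathbb E_z\langle\hat v,u\rangle^2\le3$. Since $(T_u,\beta)$ is drawn before $X$, the probability that $\|\beta\|\le1$ and a fixed-parameter guarantee fails is at most $0.1$. On the remaining event, Lemma A.1 gives $\sqrt{2\kappa_{\rm fix}}\ge\sqrt L/8-1$. ∎

### A.3 Proof of Theorem 3.4

For $n\ge Cd$, the upper bound is Theorem 3.8 of Lei et al. For $d\le n\le Cd$, it follows from Theorem 3.1, because $L^\star\le d/n$.

For the lower bound, take $S=sI$ with $s=c\sqrt{d/n}\le1$. Let $v$ be uniform on the unit sphere and let $\varepsilon$ be an independent uniform sign. Put $T=I+svv^\top$ and $\beta=\varepsilon v$. The splitting $H=I+(\sqrt{1+s}-1)vv^\top$ gives $R_L(T)\le1+s/4$.

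Put $q=\langle\hat v,v\rangle$ and $\theta=\mathbb E[\varepsilon\mid v,X,y]=\tanh(s\langle v,y\rangle)$. Given $(v,X,y)$, the expected loss is at least
$$1+s+\|\hat\beta\|^2-2(1+s)\theta q\|\hat\beta\|\ge1+s-4\theta^2q^2. \tag{11}$$
Comparing the data with their law at $v=0$ bounds the mutual information:
$$I(v;X,y)\le\tfrac n2(s-\log(1+s))+\tfrac s2\le c^2d/4+1/2.$$
For a fixed unit vector $w$, the even moments of $\sqrt d\langle w,v\rangle$ are at most those of a standard Gaussian. Hence $\mathbb E e^{d\langle w,v\rangle^2/4}\le\sqrt2$, and the Donsker–Varadhan inequality gives
$$\mathbb Eq^4\le\mathbb Eq^2\le\big(4I(v;X,y)+2\big)/d\le c^2+4/d.$$
Also $\mathbb E\theta^4\le s^4+6s^3+3s^2\le10s^2$. For small $c$ and large $d_0$, Cauchy–Schwarz gives $4\mathbb E\theta^2q^2\le s/8$.

By (11) and Markov's inequality, with probability at least $1/2$ over $(v,X)$, the average of the risks at $\pm v$ is at least $1+3s/4$. A fixed-parameter guarantee holds at both signs with probability at least $0.8$. Therefore
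$$\kappa_{\rm fix}\ge\frac{1+3s/4}{1+s/4}\ge1+s/3.\qquad∎$$

## B Omitted proofs of the upper bounds

By homogeneity, assume $R_L(T)=1$. Fix a splitting $H=A+B$ with $a=\|A\|$, $b=\|B\|_S$ and $a^2+b^2=1$.

### B.1 Gaussian matrices and least squares

We use three published facts about a matrix $\mathcal G$ with independent standard Gaussian entries.

- **(G1)** If $\mathcal G$ has $k$ rows and $D$ is fixed, then $\|\mathcal GD\|\le\|D\|_F+(\sqrt k+t)\|D\|$ with probability at least $1-e^{-t^2/2}$ (Halko et al., Propositions 10.1 and 10.3).
- **(G2)** If $\mathcal G$ is $m\times k$ with $m\ge k$, then its singular values are within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, Theorem II.13).
- **(G3)** If $\mathcal G$ has $2k\ge4$ columns, $D$ is a fixed square matrix, and $\Pi$ projects onto the range of $D\mathcal G$, then
$$\mathbb E\|(I-\Pi)D\|\le3\sigma_{k+1}(D)+4\Big(\frac1k\sum_{i>k}\sigma_i(D)^2\Big)^{1/2}$$
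(Halko et al., Theorem 10.6; the left side vanishes if $2k$ exceeds the dimension).

**Lemma B.1.** *Fix a subspace $V$ of dimension at most $k$ and a matrix $Y$. Let $\Pi$ project onto $HV$, and put $D=(I-\Pi)HY$. Let $\hat P$ be the least-squares projection onto $V$ from $m'$ samples. If $\omega:=\sqrt k+t<\sqrt{m'}$, then with probability at least $1-3e^{-t^2/2}$,*
$$\|(H\hat P-\Pi H)Y\|\le\frac{\|D\|_F+\omega\|D\|}{\sqrt{m'}-\omega}.$$

*Proof.* Write the batch as $ZH$ with $Z$ standard Gaussian, and let $E$ be an orthonormal basis of $HV$. Then $(H\hat P-\Pi H)Y=E(ZE)^\dagger ZD$. The matrices $ZE$ and $ZD$ are independent because $E^\top D=0$. Condition on $ZE$ and apply (G1) to the projection of $ZD$ onto the range of $ZE$. Bound $\|(ZE)^\dagger\|$ by (G2). ∎

**Lemma B.2 (One compression).** *Apply the compression step to a fixed $V$ of dimension at most $k$, with coordinate projection $P'$, target dimension $k'$ and batch size $m'$. Let $V'$ be the output, let $\Pi,\Pi'$ project onto $HV,HV'$, and put $D=(I-\Pi)HP'$. If $\omega:=\sqrt k+t\le\sqrt{m'}/5$, then with probability at least $1-14e^{-t^2/2}$,*
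$$\|(\Pi-\Pi')HP'\|^2\le9\sigma_{k'+1}(HP')^2+\frac{C\omega}{m'}\big(\|DD^\top\|_F+\omega\|D\|^2\big).$$

*Proof.* We may assume $\dim V>k'$. Fix an orthonormal basis $E$ of $HV$, and write $HU=E\Theta$ and $G=E^\top HP'$. By (G2), $\frac23I\preceq\Theta\Theta^\top\preceq2I$. Moreover $\Theta\hat G_l=G+W_l$, where $EW_l$ is the error in Lemma B.1 for batch $l$ and $Y=P'$.

Let $O$ project onto the row space of $G$, and put
$$\eta=\|W_1O\|^2+\|W_2O\|^2+\|W_1W_2^\top\|.$$
Apply Lemma B.1 with $Y=P'O$ to both batches, and with $Y=P'D^\top$ to the second. Then condition on the second batch and apply it with $Y=P'W_2^\top$ to the first. Since $O$ and $W_2$ have rank at most $k$,
$$\|W_lO\|\lesssim\frac{\omega\|D\|}{\sqrt{m'}},\qquad \|W_2D^\top\|\lesssim\frac{\|DD^\top\|_F+\omega\|D\|^2}{\sqrt{m'}},\qquad \|W_1W_2^\top\|\lesssim\frac{\omega\|DW_2^\top\|}{\sqrt{m'}}.$$
Thus $\eta\lesssim(\omega/m')(\|DD^\top\|_F+\omega\|D\|^2)$.

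Let $\Xi=\Theta\hat\Xi\Theta^\top$. For a unit vector $w$,
$$|w^\top(W_1+W_2)G^\top w|\le\tfrac12\|G^\top w\|^2+\tfrac12\|(W_1+W_2)O\|^2.$$
Expanding $\Xi$ therefore gives
$$\tfrac12GG^\top-\eta I\preceq\Xi\preceq\tfrac32GG^\top+\eta I.$$
If $Ew\perp HV'$, then $\Theta^\top w$ is orthogonal to the top $k'$ eigenvectors of $\hat\Xi$. By Courant–Fischer,
$$w^\top\Xi w\le2\lambda_{k'+1}(\hat\Xi)_+\le3\lambda_{k'+1}(\Xi)_+\le\tfrac92\sigma_{k'+1}(G)^2+3\eta.$$
Hence $\|G^\top w\|^2\le9\sigma_{k'+1}(HP')^2+8\eta$. Take the supremum over such $w$. ∎

### B.2 Proof of Proposition 4.1

**Parameters.** For each $j\ge0$ with $16^{-j}k_0\ge1$, put $t_j=\sqrt{2(j+10)}$ and $\omega_j=4^{-j}\sqrt{k_0}+t_j$. Then $\omega_j^2\le(4j+42)16^{-j}k_0$. For $C_1$ large,
$$\omega_j\le\sqrt{m_j}/5\le\sqrt{n_1}/2,\qquad \omega_j\lesssim4^{-j}\sqrt{(j+1)n_1},\qquad m_j\gtrsim2^{-j}n_1. \tag{12}$$
The definition of $k(g)$, the ordering of the groups and (4) imply
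$$s_i\lesssim M(k(g)+1)\ \text{ in groups }h\ge g,\qquad s_i\ge Mk(g+1)\ \text{ in group }g. \tag{13}$$

By (4), $HP$ has rank at most $n_1M^2$, and $\|BP\|_F^2\le n_1M$. Let $D$ be $HP$ multiplied on either side by projections. Then $\sigma_i(D)\le1+\sigma_i(BP)$. Treating singular values at most $2$ and greater than $2$ separately gives, for every $\lambda\ge0$,
$$\sum_{i:\,\sigma_i(D)^2\le\lambda}\sigma_i(D)^4\le16n_1M^2+4\lambda n_1M. \tag{14}$$

**Part (i).** Define
$$\Delta_g=\|(I-\Pi_0)HP\|^2+\sum_{h=1}^g\|(\Pi_{h-1}-\Pi_h)HP_h\|^2.$$
The subspaces are nested, and
$$HP-\bar H=(I-\Pi_0)HP+\sum_{h=1}^{\bar g}(\Pi_{h-1}-\Pi_h)HP_h.$$
The summands have orthogonal ranges, so $\|HP-\bar H\|^2\le\Delta_{\bar g}$. In the same way, $\|(I-\Pi_{g-1})HP_g\|^2\le\Delta_{g-1}$.

The space $HV_0$ is the range of $HPH\mathcal G$, where $\mathcal G$ has $k_0$ columns. Also
$$\sigma_{k_0/2+1}(HP)^2\le2+4n_1M/k_0\lesssim M.$$
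By (G3), (14) and Markov's inequality, with probability $0.99$,
$$\Delta_0\le\|(I-\Pi_0)HPH\|\lesssim M.$$

Consider a compression with $k(g-1)=16^{-j}k_0$. For $D=(I-\Pi_{g-1})HP_g$, (14) gives $\|DD^\top\|_F\lesssim\sqrt{n_1}(M+\Delta_{g-1})$. Apply Lemma B.2 with $t=t_j$, conditionally on the earlier batches. By (12),
$$\Delta_g-\Delta_{g-1}\le18+\frac{18\|BP_g\|_F^2}{k(g)+1}+C(j+1)2^{-j}(M+\Delta_{g-1}). \tag{15}$$
The failure probabilities sum to less than $0.01$.

From one compression to the next, $k(g)+1$ falls by a factor of at least two. So (13) and a geometric sum give
$$\sum_{g\text{ compressed}}\frac{\|BP_g\|_F^2}{k(g)+1}\lesssim\sum_i\|Be_i\|^2\frac M{s_i}\le M.$$
There are at most $\bar g\le2M$ compressions, and $\prod_j(1+C(j+1)2^{-j})$ is finite. Iterating (15) gives $\Delta_{\bar g}\lesssim M$.

For the remaining parts, condition on subspaces $V_g$ satisfying (i), and write $X_3=ZH$.

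**Part (ii).** By (G2), with probability $0.99$ we have $\|Hv\|^2\le2\|X_3v\|^2/m$ for all $v\in V_0$. This gives $K^\top TK\preceq\tilde T$.

Let $\hat\Pi_g$ project onto $X_3V_g\subset\mathbb R^m$, and put $\hat\Pi_{\bar g+1}=0$. Then $X_3K=\sum_g\hat\Pi_gZHQ_g=A'+B'$, where
$$A'=\sum_g(\hat\Pi_g-\hat\Pi_{g+1})ZAQ_g,\qquad B'=\sum_g(\hat\Pi_{g+1}ZA+\hat\Pi_gZB)Q_g.$$
The summands of $A'$ have orthogonal ranges and disjoint column supports. By (G1) and a union bound, with probability $0.99$,
$$\|A'\|\le\max_g\|ZAQ_g\|\le\sqrt\ell+\sqrt m+\sqrt{2\log(100\bar g)}\lesssim\sqrt{mM}.$$
For $g<\bar g$, the projection $\hat\Pi_{g+1}$ is independent of $Z(I-\Pi_{g+1})$. Hence
$$\mathbb E\|\hat\Pi_{g+1}ZAQ_g\|_F^2\le m\|\Pi_{g+1}AQ_g\|_F^2+k(g+1)\|AQ_g\|_F^2\le k(g+1)(m+\ell).$$
By (13) and $\mathbb E\|ZB\|_S^2\le m$,
$$\mathbb E\|B'\|_S^2\le2\bar g(m+\ell)/M+2m\lesssim mM.$$
So $\|B'\|_S^2\lesssim mM$ with probability $0.99$. Claim 2.1 now gives $R_L(\tilde T)\lesssim M$.

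**Parts (iii) and (iv).** Merge the groups with $k(g)=16^{-j}k_0$, which share one subspace. Let $Q^{(j)}$ project onto their coordinates, and put
$$W_j=(HK-\bar H)Q^{(j)},\qquad D_j=(HP-\bar H)Q^{(j)}.$$
Groups with $k(g)=0$ contribute nothing to $HK-\bar H$. Part (i) gives $\|D_j\|\lesssim\sqrt M$. By Lemma B.1, with probability $0.99$ we have, for all $j$,
$$\|W_jF\|\le\frac{\|HQ^{(j)}F\|_F+C\omega_j\sqrt M}{\sqrt m-\sqrt{n_1}/2},\qquad \|W_jY\|\lesssim\frac{\omega_j\sqrt M}{\sqrt m}\|Y\|_F.$$
The matrices $W_jF$ have disjoint column supports, so $\|\sum_jW_jF\|^2\le\sum_j\|W_jF\|^2$. By (12), $\sum_j\omega_j\lesssim\sqrt{n_1}\le\sqrt m$. Minkowski's inequality now gives (iii), and the triangle inequality gives (iv). The failure probabilities in the whole proof sum to less than $0.1$. ∎

### B.3 Upper bounds in Theorems 3.1 and 5.1

Suppose $F_1$ is supported on $J$. Put $N=H(I-F_1-F_2)$ and $W=(HK-\bar H)F_1$. The error of (3) is
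$$H(\hat\beta-\beta)=HF_2(y-\beta)+(W-N)\beta+\big[HKF_1(\tilde\Gamma y-\beta)+(\bar H-HP)F_1\beta\big].$$
By Proposition 4.1(i), (ii) and Claim 2.1, the bracket has second moment $O(M)$ for all $\|\beta\|\le1$ simultaneously. Hence
$$\sqrt{\mathcal R(T,\beta,X)}\le\big(\|HF_2\|_S^2+\|(W-N)\beta\|^2\big)^{1/2}+C\sqrt M. \tag{16}$$
If $F_1=0$, we skip Step 2, and (16) holds with $W=0$ and without the last term. In all cases, $\|HF_2\|_S\le a\|F_2\|_S+1$.

**Theorem 3.1.** Let $L=\max\{L^\star,L_0\}$ for a large constant $L_0$, so that $\Psi(L)\le L$. Put $\delta=L^{-1/9}$. Let $c_i=1-\sqrt{L/s_i}$ if this is at least $\delta$, and $c_i=0$ otherwise. Define
$$J=\{i:c_i>0,\ s_i\le n/\delta\},\qquad (F_1)_{ii}=\frac{nc_i}{n+s_i}\mathbf 1_{i\in J},\qquad F_2=\operatorname{diag}(c_i)-F_1.$$
Reading $\|F_1\|_F^2/n$ as zero when $n=0$, we have
$$\max_is_i(1-c_i)^2\le\frac L{(1-\delta)^2},\qquad \frac{\|F_1\|_F^2}n+\|F_2\|_S^2\le(1+\delta)L. \tag{17}$$

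Suppose $J$ is nonempty, so that $n\ge\delta L$. Take $n_1=\lceil\delta^2n\rceil$, $m=n-n_1$ and $M=2\delta^2L$. For large $L_0$ we have $m\ge n_1\ge16C_1$. Each $i\in J$ contributes at least $\delta^3/(2n)$ to $\Psi(L)$, so $|J|\le2nL/\delta^3\le n_1M^2$. Also $n/\delta\le n_1M$. Thus (4) holds.

Let $N_B=B(I-F_1-F_2)$. Then $\|N-N_B\|\le1$, and (17) gives $\|N_B\|_F\le b\sqrt L/(1-\delta)$. Since $\sqrt{s_i}(F_1)_{ii}\le\sqrt n$, we also have $\|HF_1\|_F\le a\|F_1\|_F+\sqrt n$.

Apply Proposition 4.1 with $F=F_1$ and $Y=F_1N_B^\top$. Because $\sqrt m-\sqrt{n_1}/2\ge(1-C\delta)\sqrt n$, we obtain
$$\|W\|\le a\|F_1\|_F/\sqrt n+C\delta\sqrt L,\qquad \|WN_B^\top\|\lesssim\delta L.$$
These bounds are trivial when $J$ is empty. Now use
$$\|W-N_B\|^2\le\|W\|^2+\|N_B\|^2+2\|WN_B^\top\|$$
in (16). By (17), with probability at least $0.9$,
$$\sup_{\|\beta\|\le1}\mathcal R(T,\beta,X)\le a^2\Big(\|F_2\|_S^2+\frac{\|F_1\|_F^2}n\Big)+b^2L+O(\delta L)\le L+O(L^{8/9}).\qquad∎$$

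**Theorem 5.1.** Put $L=L^\circ$. If $n\ge48C_1$, take
$$J=\{i:L<s_i\le nL\},\qquad n_1=\lfloor n/2\rfloor,\qquad m=n-n_1,\qquad M=3L.$$
The inequality $\Phi(L)\le L$ gives $|J|\le2nL^2$, so (4) holds. If $n<48C_1$, take $J$ empty.

Let $F_1$ project onto $J$, and let $F_2$ project onto the remaining coordinates with $s_i>L$. On those coordinates $s_i+nL\lesssim s_i$, so $\|F_2\|_S^2\lesssim\Phi(L)\le L$. Also $\|N\|\le1+\sqrt L$. For fixed $\beta$, Proposition 4.1(iv) with $Y=F_1\beta$ gives $\|W\beta\|\lesssim\sqrt L$. By (16), $\mathcal R(T,\beta,X)\lesssim L$ with probability at least $0.9$. ∎

## C Omitted proofs for the worst source and ridge regression

*Proof of Corollary 3.2.* For $S=sI$, solving $\Psi(L)=L$ gives
$$L^\star(sI,n)=\big(s^{-1/2}+\sqrt{(n+s)/d}\big)^{-2}.$$
For general $S$, some summand of $\Psi(L^\star)$ is at least $L^\star/d$. For that index $i$, $L^\star(s_iI,n)\ge L^\star(S,n)$. So the stated maximum equals $\max_SL^\star(S,n)$.

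This maximum is at most $\min\{\sqrt d/4,d/n\}$. The choice $s=\sqrt d$ shows that it tends to infinity when $n=o(d)$, and attains the two stated asymptotics. Theorem 3.1 completes the proof. ∎

*Proof of Proposition 3.3.* Split $H=A+B$ optimally, with $a=\|A\|$ and $b=\|B\|_S$. Since $\sqrt s/(s+\lambda)\le1/(2\sqrt\lambda)$,
$$\|\lambda H(S+\lambda I)^{-1}\|\le a+\frac{\sqrt\lambda}2b,\qquad \|H(S+\lambda I)^{-1}S\|_S\le\sqrt{\frac d{4\lambda}}\,a+b.$$
Take $\lambda=\sqrt d$ and $\rho=d^{1/4}/2$. The worst-case risk is at most
$$(a+\rho b)^2+(\rho a+b)^2\le(1+\rho)^2R_L(T).$$

In the stated example, every ridge estimator is $\gamma y$ for a scalar $\gamma$. Its worst-case risk is
$$(1+\sqrt d)\big((1-\gamma)^2+\gamma^2\big)\ge(1+\sqrt d)/2,$$
while $R_L(T)\le2$ by Claim 2.1. ∎
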